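# Active Coverage at the Minimum-Flow Rate with Optimal Learning Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** In active coverage, a learner must visit each state-action-stage triplet of an unknown episodic Markov decision process (MDP) as often as a target function $c$ prescribes. Al-Marjani, Tirinzoni and Kaufmann (2023) showed that this takes at least about $\varphi^\star(c)$ episodes, the value of a minimum flow. Their algorithm attains this value up to a logarithmic factor and an additive cost of order $\varphi^\star(\mathbb 1_{\mathcal X})S^2AH^2$, where $\mathcal X$ is the support of $c$. We give an efficient algorithm that, with probability $1-\delta$, needs
$$\varphi^\star(c)+\widetilde O\Big(\sqrt{\kappa SAH\,\varphi^\star(c)\log(1/\delta)}+\kappa SAH\log(1/\delta)\Big)$$
episodes. The *width* $\kappa$ never exceeds $\varphi^\star(\mathbb 1_{\mathcal X})$ and can be far smaller. We also prove that both additive terms are minimax optimal up to logarithms, for small and large targets alike. The analysis shows that the rewards used for coverage must move slowly, and uses held-out episodes to certify optimism for them.

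## 1 Introduction

Many reinforcement learning (RL) algorithms first decide how many samples they need from each part of the environment, and then try to collect them. The second step appears in reward-free exploration (Jin et al., 2020) and in instance-dependent policy identification (Wagenmaker et al., 2022; Tirinzoni et al., 2022). Tarbouriech et al. (2021) studied it as a problem of its own in reset-free MDPs.

Al-Marjani et al. (2023), henceforth ATK, introduced the episodic version under the name *active coverage*. They proved that any $\delta$-correct algorithm has expected sample complexity at least $(1-\delta)\varphi^\star(c)$. With probability $1-\delta$, their algorithm CovGame stops after at most
$$64\,m_c\,\varphi^\star(c)+\widetilde O\big(m_c\,\varphi^\star(\mathbb 1_{\mathcal X})\,SAH^2(\log(1/\delta)+S)\big) \tag{1}$$
episodes, where $m_c\ge1$ is logarithmic in the ratio between the largest and smallest requirements. To our knowledge, this is still the best guarantee for the problem. It leaves open whether $\varphi^\star(c)$ is attainable with constant one, and what learning the transitions really costs. In particular, ATK attribute the second factor $S$ in (1) to the changing rewards that their learner must optimize.

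**Contributions.** We answer both questions.

First, we identify the quantity that governs the learning cost. This *width* $\kappa$ measures the difficulty of covering at most one target per stage. We prove a minimax lower bound in terms of $\kappa$ on the number of episodes needed beyond $\varphi^\star(c)$ (Theorem 1).

Second, we propose CovAudit, which matches this bound up to logarithms without knowing $\kappa$ or $\varphi^\star(c)$ (Theorem 2). Compared with (1), the leading factor drops from $64m_c$ to any constant above $1$. At the same time, the additive cost drops to $\widetilde O(\kappa SAH\log(1/\delta))$.

## 2 Active Coverage and its Learning Cost

We consider a tabular MDP with $S$ states, $A$ actions, horizon $H$, initial state $s_1$ and unknown transitions $p_h(\cdot|s,a)$. For a triplet $y=(h,s,a)$, let $p^\pi(y)$ be the probability that policy $\pi$ visits $y$. Let $\Omega$ be the set of vectors $p^\pi$ over all stochastic policies.

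**Notation.** Let $D=SAH$ and $\Lambda=\lceil\log(e/\delta)\rceil$. For functions on triplets and a trajectory $\xi$, we write
$$\langle f,f'\rangle=\sum_yf(y)f'(y),\qquad f(\xi)=\sum_{y\in\xi}f(y),\qquad \|f\|=\sum_h\max_{s,a}|f(h,s,a)|.$$
Functions $g(h,s)$ of stage and state vanish at stage $H+1$. For $y=(h,s,a)$ we set $g(y)=g(h,s)$. We denote by $P_yg$ and $\mathbb V_y(g)$ the mean and variance of $g(h+1,s')$ under $s'\sim p_h(\cdot|s,a)$.

### 2.1 Learning problem

The learner is given $\delta\in(0,1)$ and a target function $c\ge0$ with nonempty support $\mathcal X$. It is *$\delta$-correct* if, with probability at least $1-\delta$, it stops having visited each $x\in\mathcal X$ at least $c(x)$ times. Its number of episodes is $\tau$.

**Assumption 1.** Every target is reachable: $W_{\min}:=\min_{x\in\mathcal X}\max_\pi p^\pi(x)>0$.

### 2.2 The width of a coverage problem

The complexity measure of ATK is
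$$\varphi^\star(c)=\min_{\rho\in\Omega}\ \max_{x:\,c(x)>0}\frac{c(x)}{\rho(x)}.$$
It is monotone, positively homogeneous and subadditive in $c$ (ATK, Appendix A). We define the *width* as
$$\kappa=\max\big\{\varphi^\star(\mathbb 1_{\mathcal Y}):\ \mathcal Y\subseteq\mathcal X\text{ has at most one triplet per stage}\big\}.$$
Monotonicity and subadditivity give
$$1/W_{\min}\le\kappa\le\min\{\varphi^\star(\mathbb 1_{\mathcal X}),\ H/W_{\min}\}. \tag{2}$$
For example, $\kappa\le H$ in a deterministic MDP, whereas $\varphi^\star(\mathbb 1_{\mathcal X})\ge SA$ whenever $\mathcal X$ contains a full stage.

We use both quantities through weak duality. For $f\ge0$ supported on $\mathcal X$,
$$\max_\pi\langle p^\pi,f\rangle\le v\quad\Longrightarrow\quad\langle c,f\rangle\le v\,\varphi^\star(c)\ \text{ and }\ \|f\|\le v\kappa. \tag{3}$$
The first conclusion holds because $c\le\varphi^\star(c)\rho$ for some $\rho\in\Omega$. The second is the first applied to $\mathbb 1_{\mathcal Y}$, where $\mathcal Y\subseteq\mathcal X$ collects the stagewise maximizers of $f$.

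**Theorem 1 (Lower bound).** *Let $S\ge16$, $A\ge2$, $H\ge2\log_2S+2$, $\delta<1/16$ and $\kappa\ge2$, and let $R\ge2$ be an integer. For every algorithm there is an instance of this size, with width $\kappa=\varphi^\star(\mathbb 1_{\mathcal X})$ and $\varphi^\star(c)=\kappa R$, on which the following holds. With probability greater than $\delta$, meeting the requirements takes more than*
$$\varphi^\star(c)+2^{-10}\Big(\sqrt{\kappa SAH\,\varphi^\star(c)\log(1/\delta)}+\kappa SAH\log(1/\delta)\Big)$$
*episodes.*

The proof is in Appendix A.

## 3 Active Coverage with Audited Optimism

Like CovGame, CovAudit plans optimistically for exponential weights that favor under-visited targets. It proceeds in *runs*, each of which starts with fresh statistics and covers a fraction of the remaining target $c$.

A run has indices $\alpha,\beta\in\{0,1,\dots\}$. Let $C_0$ be a sufficiently large absolute integer, and let $c_{\max}$ be the largest original requirement. The parameters of the run are
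$$\ell=C_0\big(\alpha+\beta+\lceil\log_2(D\Lambda(2+c_{\max}))\rceil\big),\qquad \epsilon=\frac{2^{-\beta}}{4\ell},\qquad v=2^{-\alpha}\epsilon,$$
$$L=\ell^3\Lambda,\qquad K=\ell^7L,\qquad T=\frac{KD}{\epsilon v},\qquad J=\frac{1+3\epsilon\ell}{2\epsilon^2},\qquad q(x)=\lceil c(x)\rceil+\frac{8KH}{\epsilon}.$$
Here $2^\alpha$ is a guess for $\kappa$, and $T$ is a guess for $\varphi^\star(c)$.

**Weights.** A *round* plays one policy twice, in a *main* episode and an *audit* episode. Let $n$ and $\tilde n$ be the respective visit counts, and let $m=\min\{n,q\}$ on $\mathcal X$. In phase $j$, the reward is zero outside $\mathcal X$ and
$$r(x)=\exp\Big(-\ell+\epsilon j-\frac{m(x)}{\epsilon q(x)}\Big),\qquad x\in\mathcal X. \tag{4}$$

**Coarse copies.** For $1\le k<\ell$, let
$$w_k(x)=\tfrac14\sqrt{2^{-k}K/(\epsilon q(x))},\qquad \Delta_k=2^{-k}/(2\epsilon),$$
and let $w_\ell=\Delta_\ell=0$. For each level $k\in[\ell]$ and $x\in\mathcal X$ we store an *anchor* $\bar r^k(x)$, initially $e^{-\ell}$. The anchor is *refreshed*, that is, set to $r(x)$, whenever
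$$\big|\sqrt{r(x)}-\sqrt{\bar r^k(x)}\big|>w_k(x)\quad\text{or}\quad\big|\log(r(x)/\bar r^k(x))\big|>\Delta_k.$$
The level-$k$ reward is $r^k=\max\{(\sqrt{\bar r^k}-w_k)_+^2,\ e^{-\Delta_k}\bar r^k\}$ on $\mathcal X$ and zero elsewhere. In particular, $r^\ell=r$.

**Planning.** Let $N(y)$ be the largest power of two not exceeding $n(y)/2$, with $N(y)=0$ if $n(y)<2$. Let $\hat P_y$ and $\tilde P_y$ be the empirical distributions of the first $N(y)$ main and audit transitions from $y$, and let $\tilde{\mathbb V}_y$ be the variance under $\tilde P_y$.

Each triplet has a *multiplier* $z(y)$, initially $\ell^3L$, and a bonus $b(y)=\min\{1,\ell^2z(y)/N(y)\}$. If $N(y)=0$, then $b(y)=1$ and $\hat P_y$ is arbitrary. For $k\in[\ell]$ we solve
$$Q^k(y)=\min\{1,\ r^k(y)+b(y)+\hat P_yV^k\},\qquad V^k(h,s)=\max_aQ^k(h,s,a). \tag{5}$$
We write $V^0=0$, $V=V^\ell$, $Q=Q^\ell$ and $g^k=V^k-V^{k-1}$.

**Audits.** The audit data are used only in the following tests, one for each $k\in[\ell]$ and each $y$ with $b(y)<1$:
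$$|(\hat P_y-\tilde P_y)g^k|\le8\theta_k\tilde{\mathbb V}_y(g^k)+\frac{z(y)}{N(y)},\qquad\theta_k=\frac{2^k}{\ell^2}. \tag{6}$$

> **Algorithm 1: Run$(c,\alpha,\beta)$.** Set $j=0$ and repeat the following *iteration*.
> 1. Update $r$ and the anchors, and solve (5).
> 2. Perform the tests (6) in a fixed order. At the first failure, double the corresponding $z(y)$ and start a new iteration.
> 3. If $V(1,s_1)\ge v$, play a round with the policy greedy for $Q$, breaking ties by a fixed rule.
> 4. Otherwise, if $j<J$, $\|r\|\le\epsilon/2$ and $\langle q,r\rangle\le vT$, increase $j$ by one.
> 5. Otherwise, return $\sigma=(2\epsilon^2j-3\epsilon\ell)_+$.
>
> The whole algorithm gives up if a run reaches $2T$ rounds, or if a test needs audit samples that have not been collected.

> **Algorithm 2: CovAudit.** Set $(\alpha,\beta)=(0,0)$ and repeat:
> 1. Let $\sigma=\mathrm{Run}(c,\alpha,\beta)$. Stop if $\sigma=1$, and otherwise set $c\leftarrow(1-\sigma)c$.
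> 2. If the run ended with $\|r\|>\epsilon/2$, move to $(\alpha+1,0)$. Otherwise, move to $(\alpha,\beta+1)$.

A run has at most $5T$ iterations, each of which solves $\ell$ dynamic programs.

**Theorem 2 (Sample complexity of CovAudit).** *Under Assumption 1, with probability at least $1-\delta$, CovAudit stops with all requirements met, and*
$$\tau\le\varphi^\star(c)+\widetilde O\Big(\sqrt{\kappa SAH\Lambda\,\varphi^\star(c)}+\kappa SAH\Lambda\Big),$$
*where $\widetilde O$ hides a fixed power of $\log\big(SAH\kappa\Lambda(2+\varphi^\star(c))\big)$.*

**Corollary 3.** *On the same event, for every $\gamma\in(0,1]$,*
$$\tau\le(1+\gamma)\varphi^\star(c)+\widetilde O(\kappa SAH\Lambda/\gamma),$$
*where $\widetilde O$ hides only logarithms of $S,A,H,\kappa,\Lambda$ and $1/\gamma$.*

The proofs are in Appendix B. They combine three observations.

1. The audit data of a triplet influence the run only through at most $\ell$ failed tests. They therefore remain reliable and certify optimism, although the rewards depend on the data.
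2. A failed test witnesses an atypical main sample. The total bonus is thus controlled by the number of bits needed to describe the coarse rewards, and hence by the quadratic variation of the weights.
3. The reward at the end of a phase is nearly feasible for the dual of the minimum flow. It follows that the weights can have large quadratic variation only if the bonuses are large or the run is ahead of schedule.

The last two bounds close on each other, so any extra bonus is paid for by time already saved.

### 3.1 Comparison with prior work

The game view of coverage and the use of exponential weights come from ATK. They treat the planner as a black box that must handle arbitrary rewards, which costs a factor $S$. We exploit the regularity of the rewards that actually occur. The phases and target-dependent step sizes in (4) follow approximation schemes for fractional flow problems (Fleischer, 2000; Garg and Könemann, 2007).

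The audits apply the description-length argument behind SparseValidate (Dwork et al., 2015) to each triplet separately. The count of failed tests combines the *profiles* of Zhang et al. (2024), designed for a fixed reward, with chaining (Dudley, 1967). Replaying policies to obtain held-out transitions also appears in Chen and Zhang (2026), for a finite set of rewards known in advance. Our variance bound adapts the total-variance argument of Azar et al. (2017).

Regret with optimal dependence on $S$ is now available for adversarial MDPs (Li and Tsuchiya, 2026; Zhang, 2026). Those bounds assume an oblivious adversary and have burn-in terms, so they do not give Theorem 2. Ridel and Cohen (2026) and Gu et al. (2026) study other coverage objectives.

## 4 Applications to PAC RL

**Uniform coverage.** Let $c=R\,\mathbb 1_{\mathcal X}$. By (2) and Corollary 3, CovAudit is within any fixed factor above $1$ of $\varphi^\star(c)$ once $R\ge\widetilde\Omega(SAH\Lambda)$. In a deterministic MDP where $\mathcal X$ contains a full stage, $R\ge\widetilde\Omega(H^2\Lambda)$ suffices. In both cases, the first term of (1) dominates only once $R\ge\widetilde\Omega(SAH^2(\Lambda+S))$.

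**Proportional coverage.** At accuracy $\eta$, the reward-free algorithm PCE of ATK covers triplets with $W_{\min}\ge\eta/(32SH^2)$. Hence $\kappa\le32SH^3/\eta$. With CovAudit in place of CovGame, the learning cost of each coverage call falls from $\widetilde O(S^3A^2H^5(\Lambda+S)/\eta)$ to $\widetilde O(S^2AH^4\Lambda/\eta)$. The cost of PCE's initial reachability estimates is unchanged.

## 5 Conclusion

The minimum flow $\varphi^\star(c)$ is the exact first-order complexity of active coverage in an unknown MDP. Theorems 1 and 2 determine the worst-case excess over it, up to logarithms, as a function of $S,A,H,\kappa,\varphi^\star(c)$ and $\delta$. Our logarithmic factors are large, and we have not tried to reduce them. Characterizing the excess on each individual instance remains open.

## References

- A. Al-Marjani, A. Tirinzoni, E. Kaufmann. Active coverage for PAC reinforcement learning. COLT, 2023.
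- M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
- Z. Chen, Z. Zhang. Optimal multi-reward reinforcement learning. arXiv:2609.36486, 2026.
- O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT, 2021.
- R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. J. Funct. Anal., 1967.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.
- L. Fleischer. Approximating fractional multicommodity flow independent of the number of commodities. SIAM J. Discrete Math., 2000.
- N. Garg, J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. SIAM J. Comput., 2007.
- X. Gu, U. Mitra, T. Javidi. From relative entropy to minimax: a unified framework for coverage in MDPs. arXiv:2601.11890, 2026.
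- C. Jin, A. Krishnamurthy, M. Simchowitz, T. Yu. Reward-free exploration for reinforcement learning. ICML, 2020.
- E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.
- M. Li, T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
- O. Ridel, A. Cohen. Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363, 2026.
- J. Tarbouriech, M. Pirotta, M. Valko, A. Lazaric. A provably efficient sample collection strategy for reinforcement learning. NeurIPS, 2021.
- A. Tirinzoni, A. Al-Marjani, E. Kaufmann. Near instance-optimal PAC reinforcement learning for deterministic MDPs. NeurIPS, 2022.
- A. Wagenmaker, M. Simchowitz, K. Jamieson. Beyond no regret: instance-dependent PAC reinforcement learning. COLT, 2022.
- M. Zhang. B²OMD: near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.
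- Z. Zhang, Y. Chen, J. D. Lee, S. S. Du. Settling the sample complexity of online reinforcement learning. COLT, 2024.

## Appendix A. Proof of Theorem 1

We use the layout of Domingues et al. (2021). Let $d=\lfloor\log_2(S-2)\rfloor-1$. At $s_1$, the learner either waits or enters a deterministic binary tree of depth $d$. From a leaf, every action leads to one of two absorbing states, *good* or *bad*. This uses $2^{d+1}+2\le S$ states.

An *arm* is a triplet formed by a stage in $\{d+2,\dots,H-1\}$, a leaf and an action. There are $n=(H-d-2)2^dA\ge SAH/16\ge20$ arms, and an episode uses at most one. The target asks for $R$ visits to a single triplet $x$, located at the good state at stage $H$.

Set
$$w=\frac{n\log(1/\delta)}{8R},\qquad\gamma=\max\{\sqrt w,w\},\qquad p_0=\frac1{\kappa(1+\gamma)}.$$
In $\mathcal M_0$, every arm leads to the good state with probability $p_0$. In $\mathcal M_i$, the probability of arm $i$ is raised to $1/\kappa$. Thus $\mathcal M_i$ has width $\kappa=\varphi^\star(\mathbb 1_{\mathcal X})$ and $\varphi^\star(c)=\kappa R$.

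Run the algorithm for $t=\lfloor(R-1)/p_0\rfloor$ episodes, continuing arbitrarily if it stops. Let $F$ be the event that $x$ has fewer than $R$ visits. Under $\mathcal M_0$ the number of visits is dominated by a binomial variable with median at most $\lceil tp_0\rceil\le R-1$. So $\mathbb P_0(F)\ge1/2$.

Some arm $i$ is used at most $t/n$ times in expectation under $\mathcal M_0$. The chain rule and the bound $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$ give
$$\mathrm{KL}(\mathbb P_0,\mathbb P_i)\le\frac tn\cdot\frac{2\gamma^2}{\kappa(1+\gamma)^2}\le\frac{2R}{n}\cdot\frac{\gamma^2}{1+\gamma}\le\frac{2Rw}n=\frac{\log(1/\delta)}4 .$$
By data processing, as in Kaufmann et al. (2016), the left side is at least $\frac12\log(1/\mathbb P_i(F))-\log2$. Therefore $\mathbb P_i(F)\ge\sqrt\delta/4>\delta$.

On $F$, coverage takes at least $t+1>\kappa(R-1)(1+\gamma)\ge\kappa R+\kappa\gamma R/4$ episodes, where we used $R\ge2$ and $\gamma R\ge wR\ge4$. It remains to substitute $\gamma\ge(\sqrt w+w)/2$ and $n\ge SAH/16$. ∎

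## Appendix B. Analysis of CovAudit

### B.1 Conventions

Until Section B.7 we fix one run and condition on the earlier ones. The symbols $\lesssim$ and $O$ hide absolute constants that do not depend on $C_0$. Since $\ell\ge C_0$, we may assume that $\ell$ exceeds any such constant.

We have $T=16\cdot2^{\alpha+2\beta}\ell^{12}D\Lambda$. For large $C_0$ it follows that
$$2^\ell\ge10DT\ell(2+c_{\max}),\qquad D\ell\le T,\qquad J\le\epsilon^{-2}\le T.$$
A triplet is tested only while $z(y)<N(y)\le T$, so it fails at most $\ell$ tests. The run therefore has at most $5T$ iterations.

On $\mathcal X$, define
$$\mu=\epsilon qr,\qquad\Phi=\sum_x\mu(x),\qquad\omega=\min\{r,\ \epsilon r+K/q\},$$
and set $\omega=0$ elsewhere. Weights increase only in step 4, by a factor $e^\epsilon\le2$. The initialization and the conditions of that step ensure that, at all times,
$$\|r\|\le\epsilon,\qquad\Phi\le2\epsilon vT=2KD. \tag{7}$$

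Let $d^0=r$, and let $d^k=r-r^k$ for $k\ge1$. The refresh rule gives $e^{-2\Delta_k}r\le r^k\le r$ and $\sqrt r-\sqrt{r^k}\le2w_k$. Hence, for $k\ge1$,
$$0\le d^k\le\min\{1,2^{-k}/\epsilon\}\,r,\qquad(d^k)^2\le16w_k^2\,r. \tag{8}$$
In particular, $\|d^k\|\le2^{-k}$ for all $k\ge0$. The recursion (5) is monotone and non-expansive, so
$$G^k:=V-V^k\in[0,2^{-k}],\qquad|g^k|\le2^{1-k}.$$
These facts hold whatever the outcomes of the tests.

Let $\bar j$ be the last phase. A subscript $[j]$ denotes the value at the end of phase $j$. We write $\Phi_j$ for the value of $\Phi$ at that time, and $t_j$ for the number of rounds played up to it. Round $t$ has policy $\pi_t$, functions $r_t,\omega_t,b_t$ and main trajectory $\xi_t$.

For a finite real sequence, let $\mathrm{qv}$ be the largest sum of squared increments along a subsequence. With $\bar\Phi=\max_{j<\bar j}\Phi_j$ (zero if $\bar j=0$), define
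$$B=\sum_t\langle p^{\pi_t},b_t\rangle,\qquad E=\sum_{x\in\mathcal X}\mathrm{qv}\big(\sqrt{\mu(x)}\big),\qquad\Gamma=\epsilon\sum_{j<\bar j}(\bar\Phi-\Phi_j)\ge0.$$
In $E$, the sequence consists of the successive values of $\sqrt{\mu(x)}$ over the whole run.

### B.2 Good event

We use two consequences of the inequality $e^u\le1+u+u^2$ for $|u|\le1$. If $X$ is centered and $|\theta X|\le1$, then
$$\mathbb Ee^{\theta X}\le e^{\theta^2\mathbb EX^2}. \tag{9}$$
Next, let $Y_t\in[0,a]$ be adapted with conditional means $\bar Y_t$, where $a\le1$. Since $e^{\pm Y_t}\le1\pm Y_t+aY_t$, Ville's inequality shows that, with probability at least $1-2e^{-L}$,
$$\Big|\sum_{t'\le t}(Y_{t'}-\bar Y_{t'})\Big|\le a\sum_{t'\le t}\bar Y_{t'}+L\quad\text{for all }t. \tag{10}$$

We generate transitions by giving each triplet two independent i.i.d. *stacks* of next states, one main and one audit, read in order. The *ideal run* takes $\tilde P_y$ directly from the audit stack, whether or not those samples have been collected. It agrees with the actual run until the latter lacks audit samples.

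**Lemma 4 (Audits are reliable).** *With probability at least $1-2^{2\ell^2}e^{-L}$, every test of the ideal run satisfies*
$$\text{passed}\ \Longrightarrow\ |(\hat P_y-P_y)g^k|\le\frac{2^k\mathbb V_y(g^k)+b(y)}{100\ell}, \tag{11}$$
$$\text{failed}\ \Longrightarrow\ |(\hat P_y-P_y)g^k|\ge\theta_k\mathbb V_y(g^k)+\frac{z(y)}{2N(y)}. \tag{12}$$

*Proof.* Fix $y$ and condition on all stacks except its audit stack. Number the tests at $y$ in order. There are fewer than $2^\ell$ of them.

For each set $F$ of at most $\ell$ indices, consider the run in which the tests at $y$ are declared to fail exactly on $F$. This run is deterministic under the conditioning. There are at most $2^{\ell^2}$ such runs, and the ideal run is one of them.

Fix a test at $y$ in one of these runs. Drop the indices $y,k$ and write $\zeta=L/(\theta N)$. The oscillation of $\theta g$ is at most $4/\ell^2\le1/4$. Apply (9) with Markov's inequality, and apply (10) to $\theta^2(g-Pg)^2$ with $a=1/2$. With probability at least $1-4e^{-L}$,
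$$|(\tilde P-P)g|\le\theta\mathbb V(g)+\zeta,\qquad\theta\big|\tilde P(g-Pg)^2-\mathbb V(g)\big|\le\tfrac12\theta\mathbb V(g)+\zeta.$$
Now $\tilde{\mathbb V}(g)=\tilde P(g-Pg)^2-((\tilde P-P)g)^2$ and $\theta|(\tilde P-P)g|\le1/4$. Hence
$$\tfrac14\theta\mathbb V(g)-2\zeta\le\theta\tilde{\mathbb V}(g)\le2\theta\mathbb V(g)+\zeta.$$
A union bound over $y$, $F$ and the index makes these inequalities valid for every test of the ideal run.

A passed test then gives $|(\hat P-P)g|\le17\theta\mathbb V(g)+9\zeta+z/N$. A failed test gives $|(\hat P-P)g|\ge\theta\mathbb V(g)-17\zeta+z/N$. Both claims follow for large $\ell$, because $\zeta\le z/(\ell N)$ and $z/N=b/\ell^2$. ∎

Let $M_k$ be the number of refreshes at level $k$, with $M_0=0$. Let $z_{\rm fin}$ denote the final multipliers.

**Lemma 5 (Multipliers stay small).** *With probability at least $1-\ell e^{-L}$, if (12) holds for all tests of the ideal run, then*
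$$\sum_yz_{\rm fin}(y)\lesssim\ell^3DL+\ell^3\sum_k2^{-k}M_k.$$

*Proof.* Fix $k$. A *record* is a list of entries of the following kinds, each carrying an iteration number and a triplet:

- a change of $N$ or $z$;
- a refresh at level $k$ or $k-1$, with the pair $(j,m(x))$ that determines the new anchor;
- a *mark* with a sign $\varsigma_y$, at most one per triplet.

Each entry is described by five integers below $2^\ell$. So there are at most $2^{5\ell\nu}$ records with $\nu$ entries.

Fix a record, and let $y$ be a marked triplet at stage $h$. The record specifies all sample sizes, all bonuses and the rewards of both levels at the marked iteration. Let $N_y$ be the sample size of $y$. Let $g_y$ be the restriction to stage $h+1$ of the function $g^k$ computed from these data and the main stacks. Replace $g_y$ by $0$ if $\max|g_y|>2^{1-k}$. Then $g_y$ depends only on main stacks at stages greater than $h$. Set
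$$X=\sum_{y\text{ marked}}N_y\big(\varsigma_y(\hat P_y-P_y)g_y-\theta_k\mathbb V_y(g_y)\big),$$
where $\hat P_y$ uses the first $N_y$ samples.

Integrating the stacks of stages $1,2,\dots,H$ in this order and using (9) gives $\mathbb Ee^{\theta_kX}\le1$. By Markov's inequality and a union bound, with probability at least $1-e^{-L}$, every record with $\nu$ entries satisfies $\theta_kX\le L+6\ell\nu$, simultaneously for all $\nu$.

Now take the record of the ideal run. Mark each triplet whose last failed test has level $k$, at the iteration of that test and with the sign of $(\hat P_y-P_y)g^k$. This record has $\nu\le3D\ell+M_k+M_{k-1}$ entries. By (12), each mark contributes at least $z_{\rm fin}(y)/4$ to $X$. Triplets that never fail have $z_{\rm fin}=\ell^3L$. Summing over $k$,
$$\sum_yz_{\rm fin}(y)\le\ell^3DL+\sum_{k=1}^\ell\frac{4\ell^2}{2^k}\big(L+6\ell(3D\ell+M_k+M_{k-1})\big),$$
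which proves the claim. ∎

The *good event* is the intersection of the events of Lemmas 4 and 5 with the following events about the actual run.

**(a)** For each $t'<2T$, (10) holds for $Y_t=(r_t+\omega_t)(\xi_t)\mathbb 1\{t>t'\}$ with $a=2\epsilon$.

**(b)** Inequality (10) holds for $Y_t=b_t(\xi_t)/(2H)$ with $a=1/2$.

**(c)** For all integers $0\le i_0<\lambda\le J$, (10) holds for $Y_t=(r_{[i]}-\omega_{[i]})(\xi_t)$ with $a=\epsilon$. Here $i$ is the largest element of $\{i_0,i_0+\lambda,\dots\}$ that is smaller than the phase of round $t$. If there is none, $Y_t=0$.

**(d)** After every round, $|n-\tilde n|\le\sqrt{2(n+\tilde n)L}$ at every triplet.

The functions applied to $\xi_t$ in (a)–(c) are known before round $t$, so (10) applies. For (d), the two episodes of a round are conditionally i.i.d. The nonzero increments of $n(y)-\tilde n(y)$ are therefore fair signs, and there are at most $n(y)+\tilde n(y)$ of them. By Hoeffding's inequality, (d) fails with probability at most $4TDe^{-L}$.

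Altogether, the good event fails with probability at most $2^{3\ell^2}e^{-L}\le2^{-\ell}\delta$.

Under (d), $\tilde n\ge n/2$ whenever $n\ge12L$. A tested triplet has $n\ge N>\ell^5L$, so audit samples are never missing, and the actual and ideal runs coincide. **We work on the good event from now on.**

### B.3 Optimism and accuracy

**Lemma 6.** *At an iteration where all tests pass, the greedy policy $\hat\pi$ satisfies*
$$\max_\pi\langle p^\pi,r-\omega\rangle\le V(1,s_1)\le\langle p^{\hat\pi},r+\omega+2b\rangle.$$

*Proof.* Fix a policy $\pi$ and a set of triplets $Z$ with $\{b=1\}\subseteq Z\subseteq\{Q=1\}$. Let $\xi=(y_1,y_2,\dots)$ be a trajectory of $\pi$ that is stopped at its first triplet in $Z$, this triplet included. Let $\rho$ be its visitation vector. In this proof we set $P_y=0$ and $\mathbb V_y=0$ for $y\in Z$. For any function $F(h,s)$,
$$\sum_y\rho(y)\big(F(y)-P_yF\big)=F(1,s_1). \tag{13}$$

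Outside $Z$, define
$$u(y)=V(y)-Q(y)+b(y),\qquad\chi(y)=\sum_{k=1}^\ell|(\hat P_y-P_y)g^k|.$$
On $Z$, set $u=1$ and $\chi=0$. We claim that for all $y$ and $0\le k<\ell$,
$$G^k(y)\le(d^k+u+\chi)(y)+P_yG^k. \tag{14}$$
On $Z$ this holds because $G^k\le1$. Outside $Z$, (5) gives $G^k(y)\le u(y)+d^k(y)+\hat P_yG^k$. Moreover $G^k=\sum_{k'>k}g^{k'}$, so $|(\hat P_y-P_y)G^k|\le\chi(y)$.

*Variances.* Applying (13) to $(G^k)^2$ and then using (14),
$$\sum_y\rho(y)\mathbb V_y(G^k)\le\sum_y\rho(y)\big(G^k(y)^2-(P_yG^k)^2\big)\le2\big\langle\rho,\ G^k\cdot(d^k+u+\chi)\big\rangle.$$
Unrolling (14) along $\xi$ and using $d^k(\xi)\le2^{-k}$,
$$\langle\rho,G^kd^k\rangle\le\mathbb E\sum_hd^k(y_h)\sum_{h'\ge h}(d^k+u+\chi)(y_{h'})\le\mathbb E[d^k(\xi)^2]+2^{-k}\langle\rho,u+\chi\rangle.$$
By Cauchy–Schwarz and (7), $d^k(\xi)^2\le\epsilon\sum_{x\in\xi\cap\mathcal X}d^k(x)^2/r(x)$. The function $2^k\epsilon(d^k)^2/r$ equals $\epsilon r$ for $k=0$. By (8), it is at most $\min\{r,K/q\}$ for $k\ge1$. In both cases it is at most $\omega$. Together with $G^k\le2^{-k}$, this yields
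$$2^k\sum_y\rho(y)\mathbb V_y(G^k)\le2\langle\rho,\omega\rangle+4\langle\rho,u+\chi\rangle.$$

*Model error.* Sum (11) over $k$. Use $\mathbb V_y(g^k)\le2\mathbb V_y(G^{k-1})+2\mathbb V_y(G^k)$, together with $G^\ell=0$ and $b\le u$. This gives
$$\langle\rho,\chi\rangle\le\tfrac6{100}\big(2\langle\rho,\omega\rangle+4\langle\rho,u+\chi\rangle\big)+\tfrac1{100}\langle\rho,u\rangle,$$
and therefore
$$\langle\rho,\chi\rangle\le\langle\rho,\omega\rangle+\tfrac13\langle\rho,u\rangle. \tag{15}$$

*Upper bound.* Take $\pi=\hat\pi$ and $Z=\{b=1\}$, so that $u=b$ on the support of $\rho$. By (13), (14) with $k=0$, and (15), we have $V(1,s_1)\le\langle\rho,r+\omega+\frac43b\rangle$. The bound follows from $\rho\le p^{\hat\pi}$.

*Lower bound.* Take any $\pi$ and $Z=\{Q=1\}$. Outside $Z$ there is no clipping in (5), so $V(y)-P_yV\ge(r+u-\chi)(y)$. On $Z$ we have $V(y)-P_yV=1=u(y)$. By (13), (15) and $\omega\le\epsilon$,
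$$V(1,s_1)\ge\langle\rho,(r-\omega)\mathbb 1_{Z^c}\rangle+\big(\tfrac23-\epsilon\big)\rho(Z).$$
From its first visit to $Z$ onwards, an unstopped trajectory collects at most $\epsilon$ of $r-\omega$. The right side is therefore at least $\langle p^\pi,r-\omega\rangle$. ∎

### B.4 Upper bound on the bonuses

**Lemma 7.** $B\lesssim KD+E/\ell^3$.

*Proof.* Let $k<\ell$. A refresh of $x$ at level $k$ means that, since the anchor was last set, one of two things has happened:

- $\sqrt{\mu(x)}$ has changed by more than $\frac14\sqrt{2^{-k}K}$;
- $\log r(x)$ has changed by more than $\Delta_k$.

By (4), the total variation of $\log r(x)$ is at most $\epsilon J+1/\epsilon\le2/\epsilon$. Hence $2^{-k}M_k\le16E/K+4D$. Also $M_\ell\le5TD\le2^\ell$. Lemma 5 now gives $\sum_yz_{\rm fin}(y)\lesssim\ell^3DL+\ell^4E/K$.

Since $N\ge n/4$ when $n\ge2$, the bonuses collected at $y$ in main episodes sum to $O(\ell^3z_{\rm fin}(y))$. By (b),
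$$B\le2\sum_tb_t(\xi_t)+4HL\lesssim\ell^6DL+\ell^7E/K.$$
We conclude using $K=\ell^7L$ and $L\ge\ell^3$. ∎

### B.5 The weights move slowly

Call a main visit to $x\in\mathcal X$ *counted* if it increases $m(x)$. There are at most $q(x)$ counted visits to $x$. At any other main visit, $r(x)\le e^{-\ell}$, by (4) and $J\le\epsilon^{-2}$.

**Lemma 8.** *For $0\le i\le j\le\bar j$,*
$$v(t_j-t_i)\le\epsilon\sum_{i\le j'<j}\Phi_{j'}+2B+O(KD).$$
*For $i=0$, the bound also holds with $t_0$ replaced by $0$.*

*Proof.* In each round, Lemma 6 gives $v\le\langle p^{\pi_t},r_t+\omega_t+2b_t\rangle$. By (a) and $\epsilon vT=KD$,
$$v(t_j-t_i)\le\sum_{t_i<t\le t_j}(r_t+\omega_t)(\xi_t)+2B+O(KD).$$
Uncounted visits contribute at most $4THe^{-\ell}\le1$ to the sum.

A counted visit to $x$ contributes at most $(1+\epsilon)r(x)+K/q(x)$. It also decreases $\Phi$ by
$$\mu(x)\big(1-e^{-1/(\epsilon q(x))}\big)\ge r(x)-\frac1{2q(x)},$$
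where we used $r(x)\le\epsilon$. So the sum is at most $O(KD)$ plus $1+\epsilon$ times the total decrease of $\Phi$ during these rounds.

That decrease is at most $2KD+(e^\epsilon-1)\sum_{i\le j'<j}\Phi_{j'}$, whether or not phase $0$ is included. Finally, $(1+\epsilon)(e^\epsilon-1)\le\epsilon+3\epsilon^2$, and $\epsilon^2\sum_{j'<\bar j}\Phi_{j'}\le2KD$ by (7). ∎

**Lemma 9.** $E\lesssim\ell^2(\Gamma+B+KD)$.

*Proof.* Write $U=\Gamma+B+KD$ and $a_j(x)=\sqrt{\mu_{[j]}(x)}$.

*Step 1: increments at a fixed lag.* Let $1\le\lambda\le\bar j$. For positive $p,p'$ we have $(\sqrt p-\sqrt{p'})^2\le p\log(p/p')-p+p'$. With (4), this gives
$$\sum_x\big(a_{i+\lambda}(x)-a_i(x)\big)^2\le\langle r_{[i]},m_{[i+\lambda]}-m_{[i]}\rangle-\epsilon\lambda\Phi_i+\Phi_{i+\lambda}-\Phi_i. \tag{16}$$
Let $I=\{i_0,i_0+\lambda,\dots,i_1-\lambda\}$ be a nonempty residue class modulo $\lambda$ in $\{0,\dots,\bar j-\lambda\}$.

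Each phase $i\in I$ ended with all tests passed and $V(1,s_1)<v$. By Lemma 6, every policy has value at most $v$ for the reward $r_{[i]}-\omega_{[i]}$. Moreover, $(1-\epsilon)r_{[i]}\le r_{[i]}-\omega_{[i]}+K/q$. Event (c) therefore gives
$$(1-\epsilon)\sum_{i\in I}\langle r_{[i]},m_{[i+\lambda]}-m_{[i]}\rangle\le(1+\epsilon)v(t_{i_1}-t_{i_0})+L+KD.$$
Using $\epsilon vT=KD$ and Lemma 8,
$$\sum_{i\in I}\langle r_{[i]},m_{[i+\lambda]}-m_{[i]}\rangle\le\epsilon\lambda|I|\bar\Phi+2B+O(KD).$$
The last two terms of (16) telescope over $I$. So the sum of (16) over $I$ is at most $\epsilon\lambda\sum_{i\in I}(\bar\Phi-\Phi_i)+2B+O(KD)$. Summing over the at most $\lambda$ classes,
$$\sum_{i=0}^{\bar j-\lambda}\sum_x\big(a_{i+\lambda}(x)-a_i(x)\big)^2\lesssim\lambda U. \tag{17}$$

*Step 2: arbitrary subsequences of phases.* Draw a shift $\iota$ uniformly from $\{0,\dots,2^\ell-1\}$. For $0\le k<\ell$, call an interval $[i,i+2^k]\subseteq[0,\bar j]$ *dyadic* if $i\equiv\iota\pmod{2^k}$.

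Every integer subinterval of $[0,\bar j]$ is a concatenation of at most $2\ell$ dyadic intervals, and non-overlapping subintervals use different ones. By Cauchy–Schwarz, $\mathrm{qv}((a_j(x))_j)$ is at most $2\ell$ times the sum of squared increments over all dyadic intervals.

A given interval of length $2^k$ is dyadic with probability $2^{-k}$. Averaging over $\iota$ and using (17), we get $\sum_x\mathrm{qv}((a_j(x))_j)\lesssim\ell^2U$.

*Step 3: inside the phases.* Fix $x$. During phase $j$, write $\sqrt{\mu(x)}=a_j(x)+o$. The remainder $o$ decreases to $0$ from an initial value $o_j(x)$.

Along any subsequence, charge each increment of $o$ to the phase of its larger endpoint. The increment entering phase $j$ costs that phase at most $o_j(x)^2$. The increments inside the phase and the one leaving it, if charged to it, have total size at most $o_j(x)$. Thus $\mathrm{qv}(o)\le2\sum_jo_j(x)^2$.

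By (7), $\sum_xo_0(x)^2\le2KD$. For $j\ge1$,
$$o_j=e^{\epsilon/2}a_{j-1}-a_j\le|a_j-a_{j-1}|+\epsilon a_{j-1}.$$
Using (17) with $\lambda=1$, together with (7) and $J\le\epsilon^{-2}$, we obtain $\sum_{x,j}o_j(x)^2\lesssim U$. The lemma follows from $\mathrm{qv}(f+f')\le2\,\mathrm{qv}(f)+2\,\mathrm{qv}(f')$. ∎

### B.6 Correctness and length of a run

**Lemma 10.** *The run does not give up, and its output $\sigma$ has the following properties.*

1. *The run uses at most $\sigma\varphi^\star(c)+O(\epsilon\ell T)$ episodes.*
2. *It visits every $x\in\mathcal X$ at least $\sigma c(x)$ times.*
3. *If it ends with $\|r\|>\epsilon/2$, then $2^\alpha\le4\kappa$. Otherwise, $\sigma=1$ or $T\le2\varphi^\star(c)$.*

*Proof.* Lemmas 7 and 9 give $B\lesssim KD+(\Gamma+B)/\ell$. Since $\ell$ is large, $2B\le\Gamma+O(KD)$. Lemma 8 then yields
$$v\,t_{\bar j}\le\epsilon\bar j\,\bar\Phi-\Gamma+2B+O(KD)\le\epsilon\bar j\,\bar\Phi+O(KD). \tag{18}$$

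Whenever step 4 or 5 is reached, Lemma 6 and (3) give $\langle c,r-\omega\rangle\le v\varphi^\star(c)$ and $\|r-\omega\|\le v\kappa$. We also have $q-c\le9KH/\epsilon$, $\sum_xr(x)\le SA\epsilon$ and $\langle q,\omega\rangle\le\Phi+KD\le3KD$. Therefore
$$\langle q,r\rangle\le v\varphi^\star(c)+12KD=v\big(\varphi^\star(c)+12\epsilon T\big). \tag{19}$$

*Length.* By (19) and the condition in step 4, $\bar\Phi\le\epsilon v(\min\{\varphi^\star(c),T\}+12\epsilon T)$. So (18) becomes
$$t_{\bar j}\le\epsilon^2\bar j\min\{\varphi^\star(c),T\}+O(\epsilon T)<2T.$$
Hence the run does not give up. It uses $2t_{\bar j}$ episodes, and $2\epsilon^2\bar j\le\sigma+3\epsilon\ell$. This proves the first claim.

*Coverage.* Suppose $\sigma>0$. Since $r(x)\le1$, (4) gives
$$2n(x)\ge2q(x)(\epsilon^2\bar j-\epsilon\ell)=(\sigma+\epsilon\ell)q(x).$$
If $n(x)+\tilde n(x)<\sigma c(x)$, then (d) and $q(x)\ge c(x)+L/\epsilon$ imply
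$$2n(x)<\sigma c(x)+\sqrt{2\sigma c(x)L}\le(\sigma+\epsilon)c(x)+\sigma L/\epsilon\le(\sigma+\epsilon)q(x).$$
This is a contradiction.

*Termination.* We always have $\|\omega\|\le\epsilon^2+\epsilon/8\le\epsilon/4$. If the run ends with $\|r\|>\epsilon/2$, then $v\kappa\ge\epsilon/4$, that is, $2^\alpha\le4\kappa$. Otherwise, either $\bar j=J$ and $\sigma=1$, or $\langle q,r\rangle>vT$. In the latter case, (19) gives $T\le2\varphi^\star(c)$. ∎

### B.7 Total sample complexity

*Proof of Theorem 2.* Each pair $(\alpha,\beta)$ is used at most once, and $\sum_{\alpha,\beta}2^{-\ell}\le1$. So the good events of all runs hold with probability at least $1-\delta$. From now on, $c$ denotes the original target.

By Lemma 10, every run has $2^\alpha\le8\kappa$. If $\beta\ge1$, the preceding run had $4^{\beta-1}\le T\le2\varphi^\star(c)$. Hence there are $\widetilde O(1)$ runs, and the last returns $\sigma=1$. Since $c_{\max}\le\varphi^\star(c)$, every run has $\ell=\widetilde O(1)$ and $K=\widetilde O(\Lambda)$.

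The $i$-th run supplies the fraction $\sigma_i\prod_{i'<i}(1-\sigma_{i'})$ of $c$. These fractions sum to one, so all requirements are met. By homogeneity, the leading terms in Lemma 10 sum to exactly $\varphi^\star(c)$.

It remains to bound $\epsilon T=2^\alpha KD/\epsilon=\sqrt{2^\alpha KDT}$ for each run.

- If $\beta=0$, then $\epsilon=1/(4\ell)$ and $\epsilon T=\widetilde O(\kappa D\Lambda)$.
- If $\beta\ge1$, then $T$ is at most $2^{14}$ times its value in the preceding run. So $T\lesssim\varphi^\star(c)$ and $\epsilon T=\widetilde O\big(\sqrt{\kappa D\Lambda\varphi^\star(c)}\big)$.

Summing over the runs completes the proof. ∎

*Proof of Corollary 3.* Let $\Theta=\kappa D\Lambda/\gamma^2$, and let $C$ be a large absolute constant. If $\varphi^\star(c)\ge\Theta\,(C\log(e\Theta))^C$, the additive terms in Theorem 2 total at most $\gamma\varphi^\star(c)$. Otherwise, substituting this upper bound on $\varphi^\star(c)$ shows that they are $\widetilde O(\kappa D\Lambda/\gamma)$. ∎
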